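\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathscr P}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathsf W}
\newcommand{\HH}{\mathsf H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Product Formula for Population-Based Optimization:\\
Sharp Rates for Repeated Steps and Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator calculus of Malo et al.\ shows that the effects of mutation, selection, and recombination add over one infinitesimal generation. We extend this statement to whole runs. Under conditions checked on each operator separately, the summed generator defines a unique population flow. The algorithm with step size $\tau$ and $N$ individuals follows this flow, in any order of the operators, with error $O(\tau^{1/6}+N^{-1/d})$ in dimension $d\ge3$. Both exponents are optimal under the general conditions. Mutation may be degenerate, non-Gaussian, population-dependent, and merely Lipschitz. An additional hypothesis is unavoidable: under the original assumptions, two orders of the same operators can converge to different limits. For Lyapunov functions of quadratic type we also prove geometric convergence at a fixed step size, for all times and with constants independent of $N$.
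\end{abstract}

\section{Introduction}\label{sec:intro}

A population-based optimizer applies a few update rules many times to a finite set of individuals. Because the rules are often exchanged, it is useful to have guarantees that can be checked one rule at a time. Malo et al.\ \cite{malo} provide a calculus for this purpose. Their composition theorem (Theorem~4.2) states that one generation $T_\tau=T^J_\tau\circ\dots\circ T^1_\tau$ satisfies
\[
\langle\varphi,T_\tau[\mu]-\mu\rangle=\tau\sum_{j=1}^JG_j[\mu](\varphi)+o(\tau),
\]
where $G_j$ is the pre-generator of the $j$th rule. Their Lyapunov principle (Theorem~5.2) gives exponential decay along a solution of $\partial_t\mu_t=\sum_jG_j[\mu_t]$.\footnote{In another version of \cite{malo} these results are Theorems~1 and~3. We use the section-based numbering throughout.}

These results do not yet describe a run. The discussion in \cite{malo} leaves open whether the equation has a solution, whether it is unique, and whether repeated steps approach it. The finite-budget criterion there takes the particle approximation error as an input.

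We answer the three questions and bound the particle error. The main obstacle is the choice of a metric. Multiplicative noise is stable in a quadratic transport cost, whereas reweighting is stable in a linear one. We split the displacement between two coupled individuals into two parts and charge each part in the cost that suits it.

\paragraph{Contributions.}
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Product formula} (Section~\ref{sec:calculus}). Operator-wise growth and coupling conditions give existence, uniqueness, convergence of repeated steps, and a particle estimate uniform in $\tau$ (Theorem~\ref{thm:main}). A generator error $\tau^\theta$, $\theta\le\frac12$, gives a global error $\tau^{\theta/3}$. For the canonical operators this is $\tau^{1/6}$, and Gaussian mutation improves it to $\tau^{1/2}$ (Theorem~\ref{thm:trj}).
\item \emph{Lyapunov principle for the algorithm} (Section~\ref{sec:lyap}). For Lyapunov functions of quadratic type, the drift inequality of \cite{malo} with rate $\lambda$ gives the rate $\lambda-C\sqrt\tau$ for every $N\ge1$, with no error floor (Theorem~\ref{thm:lyap}).
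\item \emph{Evaluation budgets} (Section~\ref{sec:budget}). The resulting discovery bounds need no assumed approximation modulus and no density condition at the boundary of the target set.
\item \emph{Sharpness} (Section~\ref{sec:sharp}). Lipschitz dependence on the population in $W_1$ suffices for the canonical operators, but in $W_p$ it fails for every $p>1$. The exponent $\theta/3$ cannot be increased.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} compares earlier work and Section~\ref{sec:setup} fixes the setting. The results are in Sections~\ref{sec:calculus}--\ref{sec:sharp} and their limits in Section~\ref{sec:disc}. Appendices~\ref{app:general}--\ref{app:lyap} contain the remaining proofs.

\section{Related Work and Scope}\label{sec:related}

\subsection{Closest particle-system results}
Borghi obtains a bounded-Lipschitz error of order $\beta_N+\tau$, with $\beta_N$ as in \eqref{eq:beta}, for two specific algorithms. In the genetic algorithm of \cite[Theorem~1.3]{borghiGA}, noise enters only when an individual is replaced. In the replicator--mutator scheme of \cite[Theorem~1.2]{borghiRM}, the noise is additive and Gaussian, and there is no drift or recombination. For those models his order in $\tau$ is better than ours, and the second paper allows unbounded potentials, which we do not. Alfonsi and Bally \cite{ab} construct flows with drift and population-dependent jumps, without diffusion, by a sewing argument in $W_1$.

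These arguments use one-step stability in a linear transport cost. That property fails when the noise amplitude depends on the population, since amplitudes that differ by $\delta$ separate two individuals by $\delta\sqrt\tau$.

For continuous-time stochastic equations, the use of $L^1$ estimates to combine diffusion with state-dependent jumps goes back to Graham \cite{graham}; see also \cite{adf}, and \cite{ckt} for branching diffusions. We do not claim the choice of $W_1$ for such equations as new. Our subject is the convergence of arbitrary compositions of separately checked discrete updates.

\subsection{Product formulas}
Hille and Ziemla\'nska \cite{hz} prove a Lie--Trotter formula for linear Markov semigroups under a commutator condition. Blessing et al.\ \cite{bjkl} give Chernoff-type rates for convex monotone semigroups on functions. Here the operators act nonlinearly on laws, and no hypothesis involves two operators at once.

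\subsection{Borrowed techniques}
The metric \eqref{eq:H} is built on the $L^1+L^2$ sum norm of interpolation theory. The smoothing in Lemma~\ref{lem:stab} is a coupling version of Krylov's shaking of coefficients \cite{krylov}, a method in which the exponent $1/6$ is familiar. The particle argument uses independent nonlinear copies \cite{sznitman} and optimally coupled offspring \cite{fm,borghiGA}. Theorem~\ref{thm:lyap} ends with a multiplicative drift argument \cite{djw}; a direct recursion of this kind is given in \cite{malo} for one evolution strategy.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
States lie in $\R^d$, and $|\cdot|$ is the Euclidean or Frobenius norm. Put $m_p(\mu)=(\int|x|^pd\mu)^{1/p}$. Let $\PP_3$ be the set of probability laws with $m_3<\infty$, and let $\PP^r=\{m_3\le r\}$. The set $\PP^r$ is compact for the Wasserstein distance $W_2$, which metrizes weak convergence on it. Test functions lie in $\D=C_b^3(\R^d)$, and $[\varphi]_k=\max_{1\le i\le k}\|D^i\varphi\|_\infty$.

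Fix $\ell\in\{1,\infty\}$, put $\varrho(z)=\min\{|z|,\ell\}$, and define
\begin{equation}\label{eq:W}
\W(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\E\varrho(X-Y)=\sup_\varphi\langle\varphi,\mu-\nu\rangle.
\end{equation}
The supremum is over bounded $\varphi$ with $|\varphi(x)-\varphi(y)|\le\varrho(x-y)$, by Kantorovich duality. Thus $\W$ is the bounded-Lipschitz distance for $\ell=1$ and is $W_1$ for $\ell=\infty$. The population metric of \cite{malo} is $d^*=W_2+d_{\mathrm{BL},3}$, where $d_{\mathrm{BL},3}$ is dual to the norm
\[
\|\varphi\|_{\mathrm{BL},3}=\sup_x\frac{|\varphi(x)|}{1+|x|^3}+\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{|x-y|(1+|x|^2+|y|^2)}.
\]
Constants $C$ may depend on $d$, $J$, the moment level $r$, the horizon $T$, and the constants in the hypotheses. They never depend on $\tau$, $N$, or the order of the operators.

\paragraph{Operators and runs.}
For $1\le j\le J$ and $0<\tau\le\tau_0\le1$, let $P^j_\tau(x,\cdot\,;\mu)$ be a Markov kernel, measurable in $(x,\mu)$. Set
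\[
T^j_\tau[\mu]=\int P^j_\tau(x,\cdot\,;\mu)\,\mu(dx),\qquad
G_{j,\tau}[\mu](\varphi)=\tau^{-1}\langle\varphi,T^j_\tau[\mu]-\mu\rangle.
\]
A \emph{generation} $T_\tau$ applies each operator once. The order is deterministic and may change between generations. We write $\mu^\tau_k$ for the law obtained from $\mu_0$ after $k$ generations.

The \emph{finite algorithm} starts from $N$ independent samples of $\mu_0$. When operator $j$ acts, each individual moves independently according to $P^j_\tau(x,\cdot\,;\mu)$, with $\mu$ the current empirical law. Its empirical law after $k$ generations is $\mu^{\tau,N}_k$. We use the sampling rate
\begin{equation}\label{eq:beta}
\beta_N=N^{-1/2}\ \ (d=1),\qquad \beta_N=N^{-1/2}\log(1+N)\ \ (d=2),\qquad \beta_N=N^{-1/d}\ \ (d\ge3).
\end{equation}

\section{Calculus for Repeated Steps}\label{sec:calculus}

\subsection{A two-part population metric}
Define
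\begin{equation}\label{eq:H}
\HH(\mu,\nu)=\inf\Bigl(\E|Z|^2+\bigl(\E\varrho(X-Y-Z)\bigr)^2\Bigr)^{1/2},
\end{equation}
where the infimum is over random triples $(X,Y,Z)$ with $X\sim\mu$ and $Y\sim\nu$. We call the quantity being minimized the \emph{cost} of the triple. Taking $Z=0$, and using $\varrho(X-Y)\le|Z|+\varrho(X-Y-Z)$, gives
\begin{equation}\label{eq:equiv}
\HH\le\W\le\sqrt2\,\HH.
\end{equation}
Two triples $(X,Y,Z)$ and $(Y,\tilde Y,\tilde Z)$ can be glued along $Y$. Since $\varrho$ is subadditive, Minkowski's inequality bounds the cost of $(X,\tilde Y,Z+\tilde Z)$ by the sum of their costs. Hence $\HH$ is a metric.

\subsection{Conditions on one operator}

\begin{assumption}[Iteration-admissible operator]\label{ass:main}
Put $s(x,\mu)=1+|x|+m_3(\mu)$. There are constants $C_0$ and $L=L(r)$ such that each operator satisfies the following for every $r$.
\begin{enumerate}[leftmargin=3em,itemsep=2pt]
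\item[\textup{(A1)}] \emph{Pre-generator.} For each $\varphi\in\D$, $G_{j,\tau}[\mu](\varphi)$ converges as $\tau\downarrow0$ to a limit $G_j[\mu](\varphi)$, uniformly on $\PP^r$.
\item[\textup{(B1)}] \emph{Growth.} For $\mu\in\PP_3$ and $X'\sim P^j_\tau(x,\cdot\,;\mu)$,
\[
|\E X'-x|\le C_0\tau s(x,\mu),\qquad \E|X'-x|^p\le C_0\tau s(x,\mu)^p\quad(p=2,3).
\]
\item[\textup{(B2)}] \emph{Coupling.} For $\mu\in\PP_3$, $\nu\in\PP^r$, and $x,y,z\in\R^d$, there is a random triple $(X',Y',Z')$, with law measurable in $(x,y,z,\mu)$, such that $X'\sim P^j_\tau(x,\cdot\,;\mu)$, $Y'\sim P^j_\tau(y,\cdot\,;\nu)$, and, with $u=|z|+\W(\mu,\nu)$,
\begin{gather*}
|\E Z'-z|\le L\tau u,\qquad \E|Z'-z|^2\le L\tau u^2,\\
\E\varrho(X'-Y'-Z')\le(1+L\tau)\varrho(x-y-z)+L\tau u.
\end{gather*}
\end{enumerate}
\end{assumption}

Condition (A1) is that of \cite{malo}. Condition (B1) implies their moment and near-identity conditions (Lemma~\ref{lem:mom}), and (B2) takes the place of their continuity condition. For rates we use a quantitative form of their (A1) and (A4). An operator has \emph{order} $\theta\in(0,\frac12]$ if
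\begin{equation}\label{eq:order}
|G_{j,\tau}[\mu](\varphi)-G_j[\nu](\varphi)|\le L(r)[\varphi]_3\bigl(\tau^\theta+d^*(\mu,\nu)\bigr),
\qquad \mu,\nu\in\PP^r,\ \varphi\in\D.
\end{equation}

Write $G=\sum_jG_j$. As in \cite{malo}, a \emph{solution} is a curve $(\mu_t)_{t\ge0}$ with locally bounded third moments such that
\begin{equation}\label{eq:evol}
\langle\varphi,\mu_t-\mu_0\rangle=\int_0^tG[\mu_v](\varphi)\,dv,\qquad\varphi\in\D,\ t\ge0.
\end{equation}

\subsection{Product formula}

\begin{theorem}[Convergence of the composition]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\mu_0\in\PP^r$, and let $T<\infty$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item \emph{Well-posedness.} Equation~\eqref{eq:evol} has exactly one solution. Solutions starting in $\PP^r$ satisfy $\W(\mu_t,\nu_t)\le C\,\W(\mu_0,\nu_0)$ for $t\le T$.
\item \emph{Repeated steps.} As $\tau\downarrow0$, $\max_{k\tau\le T}\W(\mu^\tau_k,\mu_{k\tau})\to0$, uniformly over the orders of application. If every operator has order $\theta$, this maximum is at most $C\tau^{\theta/3}$.
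\item \emph{Finite populations.} For all $N\ge1$ and $\tau\le\tau_0$,
$\max_{k\tau\le T}\E\,\W(\mu^{\tau,N}_k,\mu^\tau_k)^2\le C\beta_N^2$.
\end{enumerate}
In particular, for operators of order $\theta$ and with no relation between $\tau$ and $N$,
\[
\max_{k\tau\le T}\bigl(\E\,\W(\mu^{\tau,N}_k,\mu_{k\tau})^2\bigr)^{1/2}\le C\bigl(\tau^{\theta/3}+\beta_N\bigr).
\]
\end{theorem}

Consistency is known only against smooth test functions. We therefore need stability to survive when one of the two laws is smoothed. Let $\gamma_\epsilon=\mathcal N(0,\epsilon^2I)$, with $\gamma_0=\delta_0$, and put
\[
\HH_\epsilon(\mu,\nu)=\bigl(\HH(\mu,\nu*\gamma_\epsilon)^2+\epsilon^2\bigr)^{1/2}.
\]

\begin{lemma}[Stability under smoothing]\label{lem:stab}
Under \textup{(B2)}, for $\mu\in\PP_3$, $\nu\in\PP^r$, and $\epsilon\ge0$,
\[
\HH_\epsilon(T^j_\tau[\mu],T^j_\tau[\nu])\le(1+C\tau)\HH_\epsilon(\mu,\nu),
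\]
with $C$ independent of $\epsilon$.
\end{lemma}

\begin{proof}
Take a triple $(X,\tilde Y,\tilde Z)$ for $(\mu,\nu*\gamma_\epsilon)$ with finite cost $h$. By gluing, we may write $\tilde Y=Y+U$, where $Y\sim\nu$ and $U\sim\gamma_\epsilon$ are independent of each other. Put $Z=\tilde Z+U$, so that $X-Y-Z=X-\tilde Y-\tilde Z$. Both $\|Z\|_{L^2}$ and $\W(\mu,\nu)\le\E|Z|+\E\varrho(X-Y-Z)$ are at most $C(h+\epsilon)$.

Given all these variables, draw $(X',Y',Z')$ from (B2) at $(X,Y,Z)$. The conditional law of $Y'$ depends only on $Y$, so $Y'$ is independent of $U$. Thus $(X',Y'+U,Z'-U)$ is a triple for $(T^j_\tau[\mu],T^j_\tau[\nu]*\gamma_\epsilon)$. Conditioning and (B2) give
\begin{align*}
\E|Z'-U|^2&=\E|\tilde Z|^2+2\E[\tilde Z\cdot(Z'-Z)]+\E|Z'-Z|^2\le\E|\tilde Z|^2+C\tau(h+\epsilon)^2,\\
\E\varrho(X'-Y'-Z')&\le\E\varrho(X-\tilde Y-\tilde Z)+C\tau(h+\epsilon).
\end{align*}
The new squared cost is therefore at most $h^2+C\tau(h^2+\epsilon^2)$. Take the infimum over the initial triple.
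\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stab} with $\epsilon=0$, the map $G_{j,\tau}[\cdot](\varphi)$ is continuous on $\PP^r$. So is its uniform limit $G_j[\cdot](\varphi)$. Proposition~\ref{prop:exist} then gives a solution.

Let $(\mu_t)$ be any solution. For $\epsilon\in(0,1]$ put
\begin{equation}\label{eq:e}
e(\tau,\epsilon)=\tau^{-1}\sup\W\bigl(T_\tau[\mu_t]*\gamma_\epsilon,\ \mu_{t+\tau}*\gamma_\epsilon\bigr),
\end{equation}
with the supremum over $t\le T$ and all orders. By Lemma~\ref{lem:mom}, the intermediate laws in $T_\tau[\mu_t]$ lie in a common moment sublevel. Let $h_k=\HH_\epsilon(\mu^\tau_k,\mu_{k\tau})$. Applying Lemma~\ref{lem:stab} $J$ times, then the triangle inequality and \eqref{eq:equiv}, gives
\[
h_{k+1}\le(1+C\tau)h_k+\tau e(\tau,\epsilon),\qquad h_0\le C\epsilon.
\]
Since $\W(\nu,\nu*\gamma_\epsilon)\le\sqrt d\,\epsilon$, it follows that
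\begin{equation}\label{eq:lax}
\max_{k\tau\le T}\W(\mu^\tau_k,\mu_{k\tau})\le C\bigl(\epsilon+e(\tau,\epsilon)\bigr).
\end{equation}

By Lemma~\ref{lem:cons}, $e(\tau,\epsilon)\to0$ for fixed $\epsilon$. Hence the iterates converge to every solution starting at $\mu_0$. Solutions are weakly continuous, so there is only one. The stability bound in (i) follows by iterating Lemma~\ref{lem:stab} with $\epsilon=0$ and letting $\tau\downarrow0$.

The solution is thus the one of Proposition~\ref{prop:exist} and satisfies \eqref{eq:holder}. For operators of order $\theta$, Lemma~\ref{lem:cons} gives $e(\tau,\epsilon)\le C\tau^\theta\epsilon^{-2}$. Choosing $\epsilon=\tau^{\theta/3}$ in \eqref{eq:lax} proves (ii). Part (iii) is proved in Appendix~\ref{app:particles}.
\end{proof}

\subsection{Canonical operators}\label{sec:canon}
We use the three balanced classes of \cite{malo} and give a kernel for each.

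\paragraph{Mutation.}
An individual moves to $x+\tau b(x;\mu)+\sqrt\tau B(x;\mu)\psi$. The noise $\psi$ is centered, has identity covariance, and satisfies $\E|\psi|^3<\infty$. Any other covariance can be absorbed into $B$. The pre-generator is
\[
G_M[\mu](\varphi)=\langle A_\mu\varphi,\mu\rangle,\qquad
A_\mu\varphi=b(\cdot\,;\mu)\cdot\nabla\varphi+\tfrac12\Tr\bigl(BB^\top(\cdot\,;\mu)D^2\varphi\bigr).
\]

\paragraph{Selection.}
For a score with $|\Phi|\le C_0$, the update is $\mu\mapsto w_\mu\mu$, where $w_\mu=e^{-\tau\Phi(\cdot;\mu)}/\langle e^{-\tau\Phi(\cdot;\mu)},\mu\rangle$. We realize it by a \emph{replacement kernel}
\begin{equation}\label{eq:repl}
P_\tau(x,\cdot\,;\mu)=(1-\kappa\tau)\delta_x+\kappa\tau Q_\tau[\mu],\qquad\kappa\tau\le1,
\end{equation}
with $\kappa=2C_0$, $Q_\tau[\mu]=q_\mu\mu$, and $q_\mu=1+(w_\mu-1)/(\kappa\tau)$. Since $e^{-\kappa\tau}\le w_\mu\le e^{\kappa\tau}$, the function $q_\mu$ is a probability density with values in $[0,3]$. The pre-generator is $G_S[\mu](\varphi)=-\operatorname{Cov}_\mu(\Phi(\cdot\,;\mu),\varphi)$.

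\paragraph{Recombination.}
Parents $(X,Y)$ are drawn from a pair law $\Gamma^\mu$ with both marginals $\mu$. Their offspring is $c(X,Y;\xi)$, with $\xi$ independent, and has law $R[\mu]$. The kernel is \eqref{eq:repl} with $\kappa=1$ and $Q_\tau=R$. The pre-generator is $G_R[\mu](\varphi)=\langle\varphi,R[\mu]-\mu\rangle$.

\begin{assumption}[Coefficients]\label{ass:coef}
The bounds with $C_0$ hold on $\PP_3$, and those with $L=L(r)$ hold for $\mu,\nu\in\PP^r$.
\begin{enumerate}[leftmargin=3em,itemsep=2pt]
\item[\textup{(M)}] $|b(x;\mu)|+|B(x;\mu)|\le C_0s(x,\mu)$, and
\[
|b(x;\mu)-b(y;\nu)|+|B(x;\mu)-B(y;\nu)|\le L\bigl(|x-y|+W_2(\mu,\nu)\bigr).
\]
\item[\textup{(S)}] $|\Phi|\le C_0$, and $|\Phi(x;\mu)-\Phi(y;\nu)|\le L\bigl(|x-y|(1+|x|^2+|y|^2)+W_2(\mu,\nu)\bigr)$.
\item[\textup{(R)}] $W_2(\Gamma^\mu,\Gamma^\nu)\le C_0W_2(\mu,\nu)$, $\ \E|c(x,y;\xi)|^3\le C_0(1+|x|^3+|y|^3)$, and
\[
\E|c(x,y;\xi)-c(x',y';\xi)|^2\le C_0\bigl(|x-x'|^2+|y-y'|^2\bigr).
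\]
\end{enumerate}
\end{assumption}

These are the coefficient conditions of \cite[Assumptions~4.5--4.7]{malo} for third moments, with the growth bounds made global to exclude blow-up. Uniqueness needs more.

\begin{assumption}[Lipschitz dependence in $\W$]\label{ass:lip}
For $\mu\in\PP_3$, $\nu\in\PP^r$, and all $x$, each of
\[
|b(x;\mu)-b(x;\nu)|,\quad|B(x;\mu)-B(x;\nu)|,\quad|\Phi(x;\mu)-\Phi(x;\nu)|,\quad\W(R[\mu],R[\nu])
\]
is at most $L(r)\W(\mu,\nu)$. Moreover,
\begin{equation}\label{eq:spatial}
(1+\varrho(x))\,|\Phi(x;\nu)-\Phi(y;\nu)|\le L(r)\varrho(x-y)\qquad\text{for }|x|\le|y|.
\end{equation}
\end{assumption}

For $\ell=1$, \eqref{eq:spatial} says that the bounded score is Lipschitz. For $\ell=\infty$ it follows from $|\nabla\Phi|\le C/(1+|x|)$. For independent parents the bound on $R$ follows from (R): couple each parent optimally and use concavity of $t\mapsto\min\{t,\ell\}$.

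\begin{theorem}[Transport--reaction--jump flow]\label{thm:trj}
Consider any finite collection of canonical operators satisfying Assumption~\ref{ass:coef}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item Equation~\eqref{eq:evol} has a solution for every $\mu_0\in\PP_3$. Every sequence of iterations with $\tau\downarrow0$ has a subsequence converging to a solution.
\item Under Assumption~\ref{ass:lip} as well, the operators satisfy Assumption~\ref{ass:main} and have order $\frac12$. Theorem~\ref{thm:main} then applies with error $C(\tau^{1/6}+\beta_N)$.
\item If in addition every $\psi$ is Gaussian, the error is at most $C(\tau^{1/2}+\beta_N)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:canon}. For example, (iii) with $\ell=1$ covers every combination of a Lipschitz drift, Gaussian noise, a bounded Lipschitz score, and midpoint recombination. These are the four types of component in the experiments of \cite{malo}.

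\section{Lyapunov Principle at Fixed Step and Population Size}\label{sec:lyap}

Theorem~\ref{thm:main} concerns a finite horizon. The drift hypothesis of \cite{malo}, however, is imposed on all laws supported in a region, and so it also holds at empirical laws. For Lyapunov functions of quadratic type this gives an estimate for all times.

Write $\V(\mu)=\langle\Upsilon,\mu\rangle$. We say that $\Upsilon\in C^2$ is of \emph{quadratic type} at $x_*$ if $\Upsilon(x_*)=0$, $\Upsilon(x)\ge c_*|x-x_*|^2$ for some $c_*>0$, $D^2\Upsilon$ is bounded, and
\begin{equation}\label{eq:hess}
\bigl(|b(x;\mu)|+|B(x;\mu)|\bigr)\,|D^2\Upsilon(y)-D^2\Upsilon(x)|\le C|x-y|\qquad\text{for all }x,y,\mu.
\end{equation}
Every positive definite quadratic form in $x-x_*$ qualifies. For a bounded Hessian, \eqref{eq:hess} also holds if $|b|+|B|\le C(1+|x|)$ and $|D^3\Upsilon|\le C/(1+|x|)$. The action $G[\mu](\Upsilon)$ is given by the formulas of Section~\ref{sec:canon}.

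\begin{theorem}[Geometric convergence of the finite algorithm]\label{thm:lyap}
Let each generation apply selection, recombination, and mutation, in this order. Assume \textup{(R)}, assume \textup{(M)} with $L$ independent of $r$, and let $\Phi$ be bounded and measurable. Let $\Upsilon$ be of quadratic type at an interior point $x_*$ of a Borel set $\mathcal R$. Suppose that, for some $\lambda>0$,
\begin{equation}\label{eq:drift}
G[\mu](\Upsilon)\le-\lambda\V(\mu)\qquad\text{for all $\mu\in\PP_3$ with }\mu(\mathcal R)=1.
\end{equation}
Let $\sigma=\inf\{k\ge0:\mu^{\tau,N}_k(\mathcal R)<1\}$. There is a constant $C$, independent of $N$, $\tau$, $k$, and $\mu_0$, such that
\[
\E\bigl[\V(\mu^{\tau,N}_k)\mathbf 1_{\{\sigma\ge k\}}\bigr]\le e^{-(\lambda-C\sqrt\tau)k\tau}\,\V(\mu_0)\qquad\text{for all }k\ge0.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lyap}, shows that \eqref{eq:drift} forces every operator to fix $\delta_{x_*}$. All discretization errors are then proportional to $\V$. Neither Assumption~\ref{ass:lip} nor continuity of $\Phi$ is used, so scores given by exact ranks or hard thresholds are allowed.

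\section{Finite Evaluation Budgets}\label{sec:budget}

Let $K(x,\cdot)$ be the law of the candidate generated from state $x$, and let $y_*$ minimize the objective. As in \cite[Theorem~5.2(a)]{malo}, suppose that all candidates within distance $r_\varepsilon$ of $y_*$ are $\varepsilon$-optimal, and that
\[
\int|y-y_*|^2K(x,dy)\le C_{\rm quad}\Upsilon(x)\qquad(x\in\mathcal R).
\]
Put $K_\varepsilon=C_{\rm quad}r_\varepsilon^{-2}\V(\mu_0)$. Let $\mathsf f_k$ be the probability that one candidate drawn from $\int K(x,\cdot)\,\mu^{\tau,N}_k(dx)$ is not $\varepsilon$-optimal. It bounds the non-discovery probability of any run that evaluates such a candidate.

\begin{corollary}[Discovery bounds]\label{cor:budget}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item Under the hypotheses of Theorem~\ref{thm:lyap},
$\mathsf f_k\le K_\varepsilon e^{-(\lambda-C\sqrt\tau)k\tau}+\Prob(\sigma\le k)$.
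\item Let the operators satisfy Assumption~\ref{ass:main} and have order $\theta$, and let $W_1(K(x,\cdot),K(x',\cdot))\le L_K|x-x'|$. Suppose the solution is supported in $\mathcal R$ and satisfies $\V(\mu_t)\le e^{-\lambda t}\V(\mu_0)$, as it does under \cite[Theorem~5.2]{malo}. Then, for $k\tau\le T$,
\[
\mathsf f_k\le K_\varepsilon e^{-\lambda k\tau}+C(1+L_K/r_\varepsilon)(\tau^{\theta/3}+\beta_N).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $g(x)=\int\min\{1,|y-y_*|^2/r_\varepsilon^2\}\,K(x,dy)$. Then $\mathsf f_k\le\E\langle g,\mu^{\tau,N}_k\rangle$ and $0\le g\le1$. On $\mathcal R$ we have $g\le C_{\rm quad}r_\varepsilon^{-2}\Upsilon$. For (a), split according to whether $\sigma>k$. For (b), note that $|g(x)-g(x')|\le(1+2L_K/r_\varepsilon)\varrho(x-x')$, and apply \eqref{eq:W} and Theorem~\ref{thm:main}.
\end{proof}

If $\mathcal R=\R^d$ and $C\sqrt\tau\le\lambda/2$, part (a) gives failure probability at most $\delta$ once $k\ge2(\lambda\tau)^{-1}\log(K_\varepsilon/\delta)$. Neither $\tau$ nor $N$ has to be adjusted to $\varepsilon$ or $\delta$.

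\section{Instances Showing Sharpness}\label{sec:sharp}

\subsection{The order of the operators can change the limit}
The first instance embeds Peano's equation $\dot u=u^\alpha$ in a population on two points.

\begin{proposition}\label{prop:nonunique}
Let $d=1$ and $p>1$. There are a selection and a recombination operator satisfying Assumption~\ref{ass:coef} with the following properties. The parents are independent, and $\Phi$ is smooth and compactly supported in $x$ and globally $W_p$-Lipschitz in $\mu$. Starting from $\mu_0=\frac12(\delta_0+\delta_1)$, as $\tau\downarrow0$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,nosep]
\item if selection acts first, the iterates converge to the constant solution $\mu_t=\mu_0$;
\item if recombination acts first, they converge to a solution with $\mu_t\to\delta_1$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $W_p$ increases with $p$, we may assume $p\le2$. Put
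\[
\alpha=1/p,\qquad\pi(u)=(1+e^{-u})^{-1},\qquad\eta_u=(1-\pi(u))\delta_0+\pi(u)\delta_1,\qquad g(u)=\min\{1,u_+\}^\alpha.
\]
We have $W_p(\eta_u,\eta_v)=|\pi(u)-\pi(v)|^\alpha$, and $\pi'$ is bounded below on $[0,1]$. So $\eta_u\mapsto g(u)$ is $W_p$-Lipschitz. By McShane's formula it extends to a $W_p$-Lipschitz map $\hat g:\PP_3\to[0,1]$.

Take a smooth compactly supported $h$ with $h(0)=0$ and $h(1)=1$. Set $\Phi(x;\mu)=h(x)(1-\hat g(\mu))$ and $c(x,y)=\max\{x,y\}$. Assumption~\ref{ass:coef} holds, and both operators preserve the family $(\eta_u)$.

Selection maps $u$ to $u-\tau+\tau g(u)$. Recombination maps the mass $\pi(u)$ to $\pi(u)+\tau\pi'(u)$, and so increases $u$ by
\[
\log\frac{1+\tau(1-\pi(u))}{1-\tau\pi(u)}=\tau+O(\tau^2),
\]
uniformly in $u$. If $u\le-\tau$, this increase is at most $\tau$, because $\pi$ is convex on $(-\infty,0]$.

If selection acts first and $u_k\le0$, then $u_k-C\tau^2\le u_{k+1}\le u_k$. Since $u_0=0$, we get $|u_k|\le CT\tau$ for $k\tau\le T$.

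If recombination acts first, let $v_k$ be the parameter just after the $(k+1)$st recombination. Then $v_0\in[\tau/2,2\tau]$ for small $\tau$, and $v_{k+1}=v_k+\tau g(v_k)+O(\tau^2)$. By induction, $v_k\ge\tau/2$ and
\[
v_{k+1}-v_k=\tau g(v_k)\bigl(1+O(\tau^{1-\alpha})\bigr)>0,\qquad
1\le\frac{g(v_{k+1})}{g(v_k)}\le\frac{v_{k+1}}{v_k}\le1+4\tau^\alpha.
\]
The function $I(v)=\int_0^vdu/g(u)$ is a homeomorphism of $[0,\infty)$, because $\alpha<1$. The last display gives $I(v_{k+1})-I(v_k)=\tau(1+o(1))$ uniformly in $k$, and $I(v_0)\to0$. Hence the iterates converge to $\eta_{I^{-1}(t)}$, which tends to $\delta_1$.

Both limits are solutions by Theorem~\ref{thm:trj}(i).
\end{proof}

\subsection{The exponents are optimal}

\begin{proposition}\label{prop:rate}
For each $\theta\in(0,\frac12]$ there is an operator on $\R^2$ that satisfies Assumption~\ref{ass:main}, has order $\theta$, and obeys
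\[
\sup_{\mu_0\in\PP^1}\ \max_{k\tau\le1}\W(\mu^\tau_k,\mu_{k\tau})\ge c_1\tau^{\theta/3}\qquad(0<\tau\le1)
\]
for some $c_1>0$. For one fixed $\mu_0$, the error is at least a constant times $\tau^{\theta/3}/\log^2(1/\tau)$ along a sequence $\tau\downarrow0$.
\end{proposition}

\begin{proof}
Put $a=\tau^{\theta/3}$. Let $\omega$ be a Lipschitz function equal to $\pi/2$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\psi$ be standard normal. Independently, let $\zeta$ equal $\pm1$ with probability $\tau/2$ each and $0$ otherwise. The operator keeps $x_2$ fixed and adds to $x_1$ the increment
\[
\Delta=x_2\cos\bigl(\omega(x_2/a)\bigr)\sqrt\tau\,\psi+x_2\sin\bigl(\omega(x_2/a)\bigr)\zeta.
\]
Both coefficients are Lipschitz in $x_2$ uniformly in $a$, so (B2) holds by Lemma~\ref{lem:criteria}(a). Furthermore,
\[
\E\Delta=0,\qquad\E\Delta^2=\tau x_2^2,\qquad\E|\Delta|^3\le C\bigl(\tau^{3/2}|x_2|^3+\tau a^3\bigr).
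\]
This gives (B1). By Taylor's formula it also gives (A1) and \eqref{eq:order}, with $G[\mu](\varphi)=\frac12\langle x_2^2\partial_1^2\varphi,\mu\rangle$. Here we use $\|x_2^2\partial_1^2\varphi\|_{\mathrm{BL},3}\le C[\varphi]_3$.

Start from $\delta_{(0,a)}$ and take $t=k\tau\in[\frac12,1]$. The iterates are supported on $a\mathbb Z\times\{a\}$, whereas $\mu_t$ is the law of $(a\sqrt t\,\psi,a)$. The function
\[
\varphi(x)=\min\bigl\{\dist(x_1,a\mathbb Z),\ (a/2-|x_2-a|)_+\bigr\}
\]
is admissible in \eqref{eq:W}. Its integral is $0$ under $\mu^\tau_k$ and is $a\,\E\dist(\sqrt t\,\psi,\mathbb Z)\ge c_1a$ under $\mu_t$.

For a fixed initial law, give $(0,2^{-n})$ mass proportional to $n^{-2}$, $n\ge1$, and choose $\tau$ so that $a=2^{-n}$. The same test function vanishes on the lines $x_2=2^{-m}$, $m\ne n$. It yields a lower bound of order $a/n^2$.
\end{proof}

The exponent of $N$ is already forced at time zero. For $d\ge3$, every law with $N$ atoms is at $\W$-distance at least a constant times $N^{-1/d}$ from the uniform law on the unit cube, by a volume bound. For $d\le2$, the central limit theorem for one test function gives the lower order $N^{-1/2}$.

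\section{Discussion and Limitations}\label{sec:disc}

\paragraph{What the product formula provides.}
An operator that satisfies Assumption~\ref{ass:main} can be combined with any others that do. The sum of the generators then determines the limiting run, and Theorem~\ref{thm:main} bounds the distance of the finite algorithm from it. Proposition~\ref{prop:nonunique} shows that additivity of the generators alone does not imply this.

\paragraph{What remains open.}
The exponent $1/6$ is optimal for general operators of order $\frac12$. We do not know the optimal exponent for canonical mutation with one fixed noise law. We treat mass-preserving operators on $\R^d$ and bounded scores. Uniqueness requires \eqref{eq:spatial}, which is stronger than the spatial condition in (S). Resampling the entire population at every small step violates (B1) and is not covered. Finally, Theorem~\ref{thm:lyap} keeps the drift inequality as a hypothesis, and for $\mathcal R\ne\R^d$ the exit probability must be bounded separately.

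\appendix

\section{Proofs for the General Calculus}\label{app:general}

\subsection{Moments and existence}

\begin{lemma}\label{lem:mom}
Under \textup{(B1)}, with $C$ independent of $\mu\in\PP_3$,
\begin{equation}\label{eq:mom}
1+m_3(T^j_\tau[\mu])^3\le(1+C\tau)\bigl(1+m_3(\mu)^3\bigr).
\end{equation}
Let $\nu_0\in\PP^r$ and $\nu_{n+1}=T^{j_n}_\tau[\nu_n]$. For $m\le n\le J(T+1)/\tau$, these laws lie in a common moment sublevel, and $d^*(\nu_n,\nu_m)\le C\sqrt{(n-m)\tau}$.
\end{lemma}

\begin{proof}
For $p\in\{2,3\}$, Taylor's formula gives
\[
|y+\Delta|^p\le|y|^p+p|y|^{p-2}y\cdot\Delta+C\bigl(|y|^{p-2}|\Delta|^2+|\Delta|^p\bigr).
\]
With $\Delta=X'-x$, (B1) and Young's inequality yield
\[
\E|y+\Delta|^p\le|y|^p+C\tau\bigl(|y|^p+s(x,\mu)^p\bigr).
\]
Taking $y=x$ and $p=3$ and integrating proves \eqref{eq:mom}, and hence the common moment bound.

Let $X_n\sim\nu_n$ be the Markov chain with kernels $P^{j_n}_\tau(\cdot,\cdot\,;\nu_n)$, and put $h=(n-m)\tau$. Take $y=X_n-X_m$ and use $s(X_n,\nu_n)\le C(1+|X_m|+|y|)$. Gr\"onwall's lemma gives
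\[
\E\bigl[|X_n-X_m|^p\mid X_m\bigr]\le Ch(1+|X_m|)^p.
\]
Therefore $W_2(\nu_n,\nu_m)\le C\sqrt h$, and
\[
d_{\mathrm{BL},3}(\nu_n,\nu_m)\le C\,\E\bigl[|X_n-X_m|(1+|X_m|^2)+|X_n-X_m|^3\bigr]\le C\sqrt h.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:exist}
Assume \textup{(A1)} and \textup{(B1)}, and let each $G_j[\cdot](\varphi)$ be continuous on every $\PP^r$. Every sequence of curves $t\mapsto\mu^\tau_{\lfloor t/\tau\rfloor}$ with $\tau\downarrow0$ has a subsequence converging in $W_2$, locally uniformly, to a solution. This solution satisfies
\begin{equation}\label{eq:holder}
m_3(\mu_t)\le C,\qquad d^*(\mu_t,\mu_v)\le C\sqrt{|t-v|}\qquad(t,v\le T+1).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mom}, on bounded intervals the curves lie in a $W_2$-compact set and have $d^*$-increments at most $C\sqrt{|t-v|+\tau}$. The Arzel\`a--Ascoli theorem and a diagonal argument give a limit curve.

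Truncating the values of $\varphi$ does not increase $\|\varphi\|_{\mathrm{BL},3}$. So $d_{\mathrm{BL},3}$ is a supremum over bounded continuous functions and is weakly lower semicontinuous. The same holds for $m_3$, and \eqref{eq:holder} follows.

Let $\eta_{i,j}$ be the law entering operator $j$ in the generation that starts from $\mu^\tau_i$. Then
\[
\langle\varphi,\mu^\tau_k-\mu_0\rangle=\tau\sum_{i<k}\sum_jG_{j,\tau}[\eta_{i,j}](\varphi),\qquad W_2(\eta_{i,j},\mu^\tau_i)\le C\sqrt\tau.
\]
By (A1) and uniform continuity on the compact sublevel, this identity converges to \eqref{eq:evol}.
\end{proof}

\subsection{Consistency after smoothing}

\begin{lemma}\label{lem:cons}
Under the hypotheses of Proposition~\ref{prop:exist}, for any solution and fixed $\epsilon\in(0,1]$, the quantity \eqref{eq:e} tends to $0$ as $\tau\downarrow0$. If \eqref{eq:order} and \eqref{eq:holder} hold, then $e(\tau,\epsilon)\le C\tau^\theta\epsilon^{-2}$.
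\end{lemma}

\begin{proof}
Let $\eta_j$ be the law entering operator $j$ in $T_\tau[\mu_t]$. Then $d^*(\eta_j,\mu_t)\le C\sqrt\tau$, and
\[
\mathcal E_{t,\tau}(\varphi):=\frac{\langle\varphi,\mu_{t+\tau}-T_\tau[\mu_t]\rangle}\tau
=\frac1\tau\int_t^{t+\tau}\sum_j\bigl(G_j[\mu_v](\varphi)-G_{j,\tau}[\eta_j](\varphi)\bigr)dv.
\]
Convolving a test function from \eqref{eq:W} with $\gamma_\epsilon$ and subtracting a constant gives an element of
\[
\mathcal F_\epsilon=\{\varphi\in\D:\varphi(0)=0,\ [\varphi]_3\le C\epsilon^{-2}\}.
\]
Thus $e(\tau,\epsilon)$ is at most the supremum of $|\mathcal E_{t,\tau}(\varphi)|$ over $t\le T$, the orders, and $\varphi\in\mathcal F_\epsilon$. The quantitative claim now follows from \eqref{eq:order}, \eqref{eq:holder}, and $\theta\le\frac12$.

For the first claim we use three facts, each uniform in $t$ and the order.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
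\item For fixed $\varphi\in\D$, $\mathcal E_{t,\tau}(\varphi)\to0$. Indeed, a solution is weakly continuous with bounded third moments, and so is uniformly $W_2$-continuous on $[0,T+1]$. Now use (A1) and uniform continuity of $G_j[\cdot](\varphi)$.
\item $|\mathcal E_{t,\tau}(\varphi)|\le C[\varphi]_2$. On a moment sublevel, Taylor's formula and (B1) give $|\E\varphi(X')-\varphi(x)|\le C\tau[\varphi]_2(1+|x|^2)$. This bounds $G_{j,\tau}$ and its limit $G_j$.
\item If $\varphi=0$ on $\{|x|\le R\}$ with $R\ge1$, then $|\mathcal E_{t,\tau}(\varphi)|\le C[\varphi]_2/R$. For $|x|>R/2$, the pointwise bound in (b) is at most $C\tau[\varphi]_2(1+|x|^3)/R$. For $|x|\le R/2$, use $\varphi(x)=0$ and $|\varphi(X')|\le2[\varphi]_1|X'-x|^2/R$.
\end{enumerate}

Let $\chi$ be smooth, compactly supported, and equal to $1$ on the unit ball. Put $\chi_R=\chi(\cdot/R)$. For $\varphi\in\mathcal F_\epsilon$ we have $|\varphi(x)|\le[\varphi]_1|x|$, and hence $[(1-\chi_R)\varphi]_2\le C\epsilon^{-2}$. By (c), this part contributes at most $C\epsilon^{-2}/R$.

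The family $\{\chi_R\varphi:\varphi\in\mathcal F_\epsilon\}\subset\D$ is totally bounded for $[\cdot]_2$, by Arzel\`a--Ascoli. By (a) and (b), $\mathcal E_{t,\tau}\to0$ uniformly on it. Let $\tau\downarrow0$ and then $R\to\infty$.
\end{proof}

\subsection{Finite populations: proof of Theorem~\ref{thm:main}(iii)}\label{app:particles}

Let $\hat\nu$ be the empirical law of $N$ independent samples from $\nu\in\PP^r$. Theorem~1 of \cite{fg}, with $p=1$ and $q=3$, gives $\E W_1(\hat\nu,\nu)\le C(d)\,r\beta_N$. Changing one sample from $y$ to $y'$ changes $\W(\hat\nu,\nu)$ by at most $|y-y'|/N$. The Efron--Stein inequality therefore bounds its variance by $r^2/N$, and
\begin{equation}\label{eq:iid}
\E\,\W(\hat\nu,\nu)^2\le C\beta_N^2.
\end{equation}

Index the single operator applications by $n\le JT/\tau$. Let $\nu_n$ be the deterministic laws, and let $\hat\mu_n$ be the empirical law of the individuals $X^i_n$. The conditional mean of $\hat\mu_{n+1}$ is $T^{j_n}_\tau[\hat\mu_n]$, so \eqref{eq:mom} gives $\E\,m_3(\hat\mu_n)^3\le C$.

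Start with $Y^i_0=X^i_0$ and $Z^i_0=0$. Given the past $\mathcal G_n$, update the $N$ triples independently by (B2) with $(\mu,\nu)=(\hat\mu_n,\nu_n)$. The $X^i$ then follow the finite algorithm. The $Y^i$ move independently by deterministic kernels, so $Y^1_n,\dots,Y^N_n$ are independent with law $\nu_n$. Let $\hat\nu_n$ be their empirical law, and put
\[
a_n=\frac1N\sum_i\varrho(X^i_n-Y^i_n-Z^i_n),\qquad z_n^2=\frac1N\sum_i|Z^i_n|^2,\qquad\delta_n=\W(\hat\mu_n,\nu_n).
\]
Then $\delta_n\le a_n+z_n+\W(\hat\nu_n,\nu_n)$. By (B2),
\[
\E[z_{n+1}^2\mid\mathcal G_n]\le z_n^2+C\tau(z_n^2+\delta_n^2),\qquad
\E[a_{n+1}\mid\mathcal G_n]\le a_n+C\tau(a_n+z_n+\delta_n).
\]

Since $\varrho$ is $1$-Lipschitz, the conditional variance of $\varrho(X^i_{n+1}-Y^i_{n+1}-Z^i_{n+1})$ is at most the conditional second moment of the increment of $X^i-Y^i-Z^i$. Conditional independence, (B1), (B2), and the moment bounds give
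\[
\E\Var(a_{n+1}\mid\mathcal G_n)\le\frac{C\tau}N\bigl(1+\E z_n^2+\E\delta_n^2\bigr).
\]
With \eqref{eq:iid}, the quantity $E_n=\E(a_n^2+z_n^2)$ therefore satisfies
\[
E_{n+1}\le(1+C\tau)E_n+C\tau\beta_N^2,\qquad E_0=0.
\]
Hence $E_n\le C\beta_N^2$ and $\E\delta_n^2\le C\beta_N^2$.\qed

\section{Proofs for the Canonical Operators}\label{app:canon}

\subsection{Two criteria for the coupling condition}

\begin{lemma}\label{lem:criteria}
Condition \textup{(B2)} holds in each of the following cases, where the bounds are required for $\mu\in\PP_3$ and $\nu\in\PP^r$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item The kernel is the law of $x+\Delta(x,\mu)$ for a measurable random field $\Delta$, and, with $u=|x-y|+\W(\mu,\nu)$,
\[
|\E[\Delta(x,\mu)-\Delta(y,\nu)]|\le C\tau u,\qquad\E|\Delta(x,\mu)-\Delta(y,\nu)|^2\le C\tau u^2.
\]
\item The kernel has the form \eqref{eq:repl}, and $\W(Q_\tau[\mu],Q_\tau[\nu])\le C\,\W(\mu,\nu)$.
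\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set
\[
X'=x+\Delta(x,\mu),\qquad Y'=y+\Delta(y,\nu),\qquad Z'=z+\Delta(x,\mu)-\Delta(x-z,\nu).
\]
The bounds on $Z'-z$ are the hypothesis. With $v=x-y-z$, we have $X'-Y'-Z'=v+\Delta(y+v,\nu)-\Delta(y,\nu)$. Its second moment is at most $(1+C\tau)|v|^2$. Concavity of $t\mapsto\min\{t,\ell\}$ gives $\E\varrho(X'-Y'-Z')\le(1+C\tau)\varrho(v)$.

(b) With probability $1-\kappa\tau$, keep $(x,y,z)$. Otherwise set $Z'=0$ and draw $(X',Y')$ from a $\W$-optimal coupling of $Q_\tau[\mu]$ and $Q_\tau[\nu]$. This coupling can be chosen measurably \cite[Corollary~5.22]{villani}. Then $|\E Z'-z|=\kappa\tau|z|$, $\E|Z'-z|^2=\kappa\tau|z|^2$, and $\E\varrho(X'-Y'-Z')\le\varrho(x-y-z)+C\kappa\tau\W(\mu,\nu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trj}(i) and (ii)}
For each class we check (A1), (B1), and continuity of the generator under Assumption~\ref{ass:coef}. This gives (i) by Proposition~\ref{prop:exist}. We also check (B2) and \eqref{eq:order} with $\theta=\frac12$ under Assumption~\ref{ass:lip}, which gives (ii).

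\paragraph{Mutation.}
The increment has mean $\tau b$ and $p$th moment at most $C\tau^{p/2}s(x,\mu)^p$ for $p=2,3$. This gives (B1). On $\PP^r$, Taylor's formula gives $|G_{M,\tau}[\mu](\varphi)-G_M[\mu](\varphi)|\le C\sqrt\tau[\varphi]_3$. By (M),
\[
|A_\mu\varphi(x)-A_\nu\varphi(x)|\le C[\varphi]_2(1+|x|)W_2(\mu,\nu),\qquad\|A_\nu\varphi\|_{\mathrm{BL},3}\le C[\varphi]_3.
\]
These bounds prove \eqref{eq:order}. The function $A_\nu\varphi$ is continuous with quadratic growth, so $G_M[\cdot](\varphi)$ is $W_2$-continuous on $\PP^r$. Under Assumption~\ref{ass:lip}, Lemma~\ref{lem:criteria}(a) gives (B2).

\paragraph{Recombination.}
By (R), $m_3(R[\mu])\le C(1+m_3(\mu))$, which gives (B1). Coupling the parent pairs optimally and using the same $\xi$ gives
\begin{equation}\label{eq:RW2}
W_2(R[\mu],R[\nu])\le CW_2(\mu,\nu).
\end{equation}
Since $G_{R,\tau}=G_R$, this proves (A1), continuity, and \eqref{eq:order}. Under Assumption~\ref{ass:lip}, Lemma~\ref{lem:criteria}(b) gives (B2).

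\paragraph{Selection.}
The bound $q_\mu\le3$ gives (B1). Write $\Phi_\mu=\Phi(\cdot\,;\mu)$. Uniformly in $x$ and $\mu$,
\begin{equation}\label{eq:wexp}
w_\mu=1-\tau\bigl(\Phi_\mu-\langle\Phi_\mu,\mu\rangle\bigr)+O(\tau^2).
\end{equation}
Normalize $\varphi(0)=0$. Then \eqref{eq:wexp} gives $|G_{S,\tau}[\mu](\varphi)-G_S[\mu](\varphi)|\le C\tau[\varphi]_1$ on $\PP^r$. Continuity of $G_S[\cdot](\varphi)$ follows from (S).

Now let Assumption~\ref{ass:lip} hold. Then $\Phi_\nu$ is bounded and Lipschitz, so $\varphi$ and $\Phi_\nu\varphi$ have $\mathrm{BL},3$ norm at most $C[\varphi]_1$. Together with $\|\Phi_\mu-\Phi_\nu\|_\infty\le CW_2(\mu,\nu)$, this gives \eqref{eq:order}.

For (B2), let $\mu\in\PP_3$, $\nu\in\PP^r$, and $\delta=\W(\mu,\nu)$. The numerators of $w_\mu$ and $w_\nu$ differ by at most $C\tau\delta$. By \eqref{eq:spatial}, so do the denominators. Hence $\|q_\mu-q_\nu\|_\infty\le C\min\{1,\delta\}$. Let $\varphi$ be admissible in \eqref{eq:W} with $\varphi(0)=0$, so that $|\varphi|\le\varrho$. For $|x|\le|y|$, \eqref{eq:spatial} gives
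\[
|(\varphi q_\nu)(x)-(\varphi q_\nu)(y)|\le3\varrho(x-y)+C\varrho(x)|\Phi_\nu(x)-\Phi_\nu(y)|\le C\varrho(x-y).
\]
Since $\langle\varrho,\mu\rangle\le r+\delta$,
\[
\langle\varphi,q_\mu\mu-q_\nu\nu\rangle=\langle\varphi q_\nu,\mu-\nu\rangle+\langle\varphi(q_\mu-q_\nu),\mu\rangle\le C\delta+C(r+\delta)\min\{1,\delta\}\le C\delta.
\]
Lemma~\ref{lem:criteria}(b) applies.\qed

\subsection{Gaussian noise: proof of Theorem~\ref{thm:trj}(iii)}
We claim that, for $\mu,\nu\in\PP^r$ and any orders,
\begin{equation}\label{eq:cross}
\HH\bigl(T_\tau[\mu],T_{\tau/2}T_{\tau/2}[\nu]\bigr)^2\le(1+C\tau)\HH(\mu,\nu)^2+C\tau^2.
\end{equation}
Iterating \eqref{eq:cross} gives $\HH(\mu^\tau_k,\mu^{\tau/2}_{2k})\le C\sqrt\tau$. Summing over the steps $2^{-n}\tau$ and using Theorem~\ref{thm:main}(ii) gives $\W(\mu^\tau_k,\mu_{k\tau})\le C\sqrt\tau$. With Theorem~\ref{thm:main}(iii), this is the result. It suffices to prove \eqref{eq:cross} for small $\tau$.

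\emph{Mutations.}
Let $F$ be the composition of the random mutation maps in $T_\tau[\mu]$, each evaluated at the law that actually enters it. Define $\tilde F$ in the same way for the two half steps from $\nu$. Couple the Gaussian noises of mutation $j$ by $\psi_j=(\psi'_j+\psi''_j)/\sqrt2$.

The intermediate laws are within $W_2$-distance $C\sqrt\tau$ of the starting law. The intermediate positions are within $C\sqrt\tau(1+|x|)$ of $x$ in $L^2$. Each noise is independent of the position at which it is applied. Hence (M) gives
\[
F(x)=x+\sum_j\bigl(\tau b_j(x;\mu)+\sqrt\tau B_j(x;\mu)\psi_j\bigr)+\Xi(x),
\]
where $|\E\Xi(x)|\le C\tau^{3/2}(1+|x|)$ and $\E|\Xi(x)|^2\le C\tau^2(1+|x|)^2$. The same expansion holds for $\tilde F$, with $\nu$ in place of $\mu$ and the same $\psi_j$.

Take a triple $(X,Y,Z)$ for $(\mu,\nu)$ with cost $h$, independent of the noises. Set
\[
X'=F(X),\qquad Y'=\tilde F(Y),\qquad Z'=F(X)-\tilde F(X-Z).
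\]
Put $u=|Z|+\W(\mu,\nu)+\sqrt\tau(1+|X|)$. By the expansions and Assumption~\ref{ass:lip}, $Z'-Z$ has conditional mean of norm at most $C\tau u$ and conditional second moment at most $C\tau u^2$. Also, $X'-Y'-Z'=\tilde F(X-Z)-\tilde F(Y)$ has conditional second moment at most $(1+C\tau)|X-Y-Z|^2$. Since $\E u^2\le C(h^2+\tau)$, the new squared cost is at most $(1+C\tau)h^2+C\tau^2$.

\emph{Replacements.}
For the replacement operators $j$, take disjoint events of probabilities $\kappa_j\tau$, independent of the above. On event $j$, set $Z'=0$ and redraw $(X',Y')$ from a $\W$-optimal coupling of $Q^j_\tau[\mu]$ and $Q^j_\tau[\nu]$. This does not increase $\E|Z'|^2$, and it adds at most $C\tau h$ to $\E\varrho(X'-Y'-Z')$. The resulting marginals $\mu^\sharp,\nu^\sharp$ do not depend on the initial triple, so
\[
\HH(\mu^\sharp,\nu^\sharp)^2\le(1+C\tau)\HH(\mu,\nu)^2+C\tau^2.
\]

Decompose $T_\tau[\mu]$ according to the last replacement that an individual undergoes. The case of no replacement has weight $1-\tau\sum_j\kappa_j+O(\tau^2)$ and gives the law of $F(X)$. A last replacement by operator $j$ has weight $\kappa_j\tau+O(\tau^2)$. It gives a law within $\W$-distance $C\sqrt\tau$ of $Q^j_\tau[\mu]$, because $Q^j_\tau$ is Lipschitz and later mutations move an individual by $O(\sqrt\tau)$ on average. All these laws have bounded first moments. Hence $\W(T_\tau[\mu],\mu^\sharp)\le C\tau^{3/2}$.

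In the two half steps, operator $j$ appears twice, each time with weight $\kappa_j\tau/2+O(\tau^2)$. By \eqref{eq:wexp}, $\W(Q^j_{\tau/2}[\nu],Q^j_\tau[\nu])\le C\tau$. The same argument gives $\W(T_{\tau/2}T_{\tau/2}[\nu],\nu^\sharp)\le C\tau^{3/2}$. The triangle inequality and $(t+C\tau^{3/2})^2\le(1+\tau)t^2+2C^2\tau^2$ prove \eqref{eq:cross}.\qed

\section{Proof of Theorem~\ref{thm:lyap}}\label{app:lyap}

Translate so that $x_*=0$. All constants in this appendix are independent of moments and of time. We have $|\nabla\Upsilon(x)|\le C|x|$, $D^2\Upsilon(0)\succeq2c_*I$, and $c_*m_2(\mu)^2\le\V(\mu)\le Cm_2(\mu)^2$.

\emph{Step 1: the operators fix $\delta_0$.}
Selection has no effect on a Dirac law. At $\delta_0$, \eqref{eq:drift} reads
\[
\tfrac12\Tr\bigl(BB^\top(0;\delta_0)D^2\Upsilon(0)\bigr)+\E\Upsilon(c(0,0;\xi))\le0.
\]
Thus $B(0;\delta_0)=0$ and $c(0,0;\xi)=0$ almost surely. The Lipschitz bounds then give
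\[
G[\delta_x](\Upsilon)=x\cdot D^2\Upsilon(0)\,b(0;\delta_0)+o(|x|).
\]
This is nonpositive for all small $x$, so $b(0;\delta_0)=0$. Consequently,
\begin{equation}\label{eq:homog}
|b(x;\mu)|+|B(x;\mu)|\le C\bigl(|x|+m_2(\mu)\bigr),\qquad m_2(R[\mu])+m_2(q_\mu\mu)\le Cm_2(\mu).
\end{equation}

\emph{Step 2: relative consistency.}
For each of the three operators,
\begin{equation}\label{eq:relcons}
\bigl|\V(T^j_\tau[\mu])-\V(\mu)-\tau G_j[\mu](\Upsilon)\bigr|\le C\tau^{3/2}m_2(\mu)^2.
\end{equation}
For recombination the left side is zero. For selection, use \eqref{eq:wexp}. For mutation, put $\vartheta=|b(x;\mu)|+|B(x;\mu)|$ and let $\Delta$ be the increment, which vanishes if $\vartheta=0$. If $\vartheta>0$, Taylor's formula and \eqref{eq:hess} give
\[
|\E\Upsilon(x+\Delta)-\Upsilon(x)-\tau A_\mu\Upsilon(x)|\le C\tau^2\vartheta^2+C\,\E|\Delta|^3/\vartheta\le C\tau^{3/2}\vartheta^2.
\]
Integrate and use \eqref{eq:homog}.

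\emph{Step 3: relative continuity.}
For $j\in\{R,M\}$,
\begin{equation}\label{eq:relcont}
|G_j[\mu](\Upsilon)-G_j[\nu](\Upsilon)|\le C\bigl(m_2(\mu)+m_2(\nu)\bigr)W_2(\mu,\nu).
\end{equation}
Since $|\nabla\Upsilon(x)|\le C|x|$, the right side bounds $|\V(\mu)-\V(\nu)|$. With \eqref{eq:RW2} and \eqref{eq:homog}, this proves the case $j=R$. For mutation, (M), \eqref{eq:hess}, and \eqref{eq:homog} give
\[
|A_\mu\Upsilon(x)-A_\nu\Upsilon(y)|\le C\bigl(|x|+|y|+m_2(\mu)+m_2(\nu)\bigr)\bigl(|x-y|+W_2(\mu,\nu)\bigr).
\]
Integrate against an optimal coupling and apply the Cauchy--Schwarz inequality.

\emph{Step 4: one generation.}
Condition on the past, with current empirical law $\mu$. Let $\mu'$, $\mu''$, and $\mu'''$ be the empirical laws after selection, recombination, and mutation. Match each individual with its successor. Then \eqref{eq:repl} and \eqref{eq:homog} give
\[
\E W_2(\mu',\mu)^2+\E W_2(\mu'',\mu)^2\le C\tau\,m_2(\mu)^2
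\]
for every $N$. In particular, $\E\,m_2(\mu')^2+\E\,m_2(\mu'')^2\le Cm_2(\mu)^2$.

The functional $\V$ is linear, and each empirical update has the corresponding operator as its conditional mean. By \eqref{eq:relcons}, and then by \eqref{eq:relcont} and Cauchy--Schwarz,
\begin{align*}
\E\V(\mu''')&\le\V(\mu)+\tau\,\E\bigl[G_S[\mu](\Upsilon)+G_R[\mu'](\Upsilon)+G_M[\mu''](\Upsilon)\bigr]+C\tau^{3/2}\V(\mu)\\
&\le\V(\mu)+\tau G[\mu](\Upsilon)+C\tau^{3/2}\V(\mu).
\end{align*}
If $\mu(\mathcal R)=1$, then \eqref{eq:drift} bounds this by $e^{-\lambda\tau+C\tau^{3/2}}\V(\mu)$. The event $\{\sigma\ge k+1\}$ is determined by generation $k$, implies $\mu^{\tau,N}_k(\mathcal R)=1$, and is contained in $\{\sigma\ge k\}$. Induction from $\E\V(\mu^{\tau,N}_0)=\V(\mu_0)$ proves the theorem.\qed

\end{document}
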